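# PARTIALLY REGULAR SADDLE POINTS AND EIGENFUNCTIONS OF QUASICONVEX INTEGRALS UNDER SMALL CHANGES OF THE LOAD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f(u)=\int_\Omega W(Du)\,dx$ for vector-valued $u$ on a bounded open set $\Omega\subset\mathbb R^n$, $n\ge2$. Suppose that $W$ is of class $C^3$, is uniformly quasiconvex, has bounded second derivatives, and satisfies $W'(\xi)\cdot\xi\ge\nu|\xi|^2-L$. No monotonicity of $f'$ is assumed. Let $n+2\le q<\infty$, and let $J$ be a lower order term, with derivative in $L^q$, such that $f+J$ is coercive. We prove that, arbitrarily near each finite-dimensional minimax level, the equation $f'u+J'u=h$ has a weak solution of class $C^{1,1-n/q}$ on an open set of full measure, for some $h$ arbitrarily small in $L^q$. For even $W$, a corresponding result holds at every Lusternik–Schnirelmann level of an eigenvalue problem $f'u=\lambda g'u+h$.

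**Introduction.** This note is concerned with

**PROBLEM (\*).** *To find, at the higher minimax levels of a weakly lower semicontinuous multiple integral, solutions with the regularity that is known for its minima.*

Hess [13] obtains a solution of $f'u=\lambda g'u$ by minimization. He assumes condition (P): $\limsup\,(f'u_k,u_k-u)\ge0$ whenever $u_k\rightharpoonup u$. The condition serves only to make $f$ weakly lower semicontinuous, so for multiple integrals it can be replaced by Morrey's quasiconvexity. Under uniform quasiconvexity, minima are *partially regular* by a theorem of Evans [8]: they are of class $C^{1,\alpha}$ on an open set of full measure. Kristensen and Taheri [15] extend this to strong local minima. Singularities do occur, even in the plane [11].

Above the minimum, the existing theory asks for more. It rests on a monotonicity condition (Browder [2]) or on convexity in the gradient [1], [19]. Partial regularity of all weak solutions is known for uniformly quasimonotone systems [12], [22], that is, under a strong form of (P). Under quasiconvexity alone, both compactness and regularity fail. Müller and Šverák [17] construct uniformly quasiconvex integrals with noncompact families of Lipschitz critical points that are nowhere $C^1$, and Székelyhidi [20] gives polyconvex examples. I know of no earlier theorem that produces partially regular saddle points in this generality.

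We solve Problem (\*) for integrands of quadratic growth satisfying (W1)–(W3) below, up to a change of the load that is arbitrarily small in $L^q$. The exponent $q$ may be as large as the lower order term allows, and it exceeds the scaling exponent $n$. The load depends on the level, and nothing is asserted for a load fixed in advance.

Theorem 1 is stated in §1. In §§2 and 3 we construct a minimax solution whose gradient, near almost every point, is nearly constant off a set of small *one-dimensional* content. Most spheres avoid such a set. In §4 we show that the oscillation of the gradient decays rapidly along these spheres, and in §5 we fill them in with regular solutions. The eigenvalue problem is treated in §6 (Theorem 2).

Several ideas are borrowed. Deformations in a weak metric and their limit go back to [4], [7]. Combining disjointly supported deformations that cross small barriers is Pitts's device for minimal surfaces [18], [3]. Lemma 3 follows [8], [6], and Lemma 5 localizes the uniqueness argument of Knops and Stuart [14], [21].

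**1.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open. Let $X=W_0^{1,2}(\Omega;\mathbb R^m)$, with norm $\|u\|=\|Du\|_2$, and let $f(u)=\int_\Omega W(Du)\,dx$. We assume that $W\in C^3(\mathbb R^{m\times n})$ and that, with constants $\nu,L>0$,

- **(W1)** $|W''|\le L$;
- **(W2)** $\int\big(W(A+D\varphi)-W(A)\big)\,dx\ge\nu\int|D\varphi|^2dx$ for all $A$ and all $\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m)$;
- **(W3)** $W'(\xi)\cdot\xi\ge\nu|\xi|^2-L$.

Integration along rays gives $W(\xi)\ge\frac\nu4|\xi|^2-C$. We fix $q$ with $n+2\le q<\infty$, write $q'=q/(q-1)$, and assume

- **(J)** $J\in C^1(X)$; the derivative $J'$ maps $X$ continuously into $L^q$ and is bounded there on bounded sets; and $I=f+J$ satisfies $I(u)\to+\infty$ as $\|u\|\to\infty$.

In particular $J$ is weakly sequentially continuous.

DEFINITION. A *minimax value* of $I$ is a number
$$c=\inf_{\gamma\in\mathcal F}\ \max_{y\in K}I(\gamma(y)),$$
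where $K\subset\mathbb R^d$ is compact and one of the following holds.

(i) $\mathcal F$ consists of the continuous maps $K\to X$ that agree with a given one, $\gamma_*$, on a closed set $K_0\subset K$, and $I\circ\gamma_*<c$ on $K_0$.

(ii) $I$ is even, $K=S^{d-1}$, and $\mathcal F$ consists of all odd continuous maps.

Case (i) includes mountain pass values and linking values over finite-dimensional discs.

**THEOREM 1.** *Assume* (W1)–(W3) *and* (J)*, and let $c$ be a minimax value of $I$. For every $\varepsilon>0$ there exist $u\in X$, $h\in L^q$, and an open set $\Omega_0\subset\Omega$ with $|\Omega\setminus\Omega_0|=0$, such that*
$$f'u+J'u=h,\qquad \|h\|_q<\varepsilon,\qquad |I(u)-c|<\varepsilon,$$
*and $u\in W^{2,q}_{\rm loc}(\Omega_0)\subset C^{1,1-n/q}_{\rm loc}(\Omega_0)$.*

Since $J$ may contain a load, the loads admitting such a solution are dense in any open subset of $L^q$ on which these hypotheses persist.

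REMARK. Condition (W3) concerns large gradients only. If $W$ satisfies (W1) and (W2), one obtains (W3) by adding a large multiple of a smooth convex function that vanishes on a prescribed ball and is quadratic at infinity. Theorem 1 therefore covers integrands that have the nowhere $C^1$ solutions of [17].

In the proof, $0<\varepsilon<1$ is fixed. We write $[v]_{x,r}$ for the mean of $v$ over $B_r(x)$, and
$$W_A(\xi)=W(A+\xi)-W(A)-W'(A)\cdot\xi .$$

**2.** For $v,w\in X$ put
$$\pi(v,w)=I(w)-I(v)+\varepsilon\|w-v\|_{q'},\qquad \delta(v,w)=|I(w)-I(v)|+\varepsilon\|w-v\|_{q'}.$$
Both satisfy the triangle inequality, and $\delta$ is a metric. For $\Delta>0$,
$$\pi(v,w)\le\Delta\ \text{ and }\ I(w)\ge I(v)-\Delta\quad\Longrightarrow\quad\delta(v,w)\le3\Delta. \tag{1}$$

A *$b$-deformation* of a continuous map $\gamma:K\to X$ is a homotopy $\gamma_t$, $0\le t\le1$, with $\gamma_0=\gamma$ and $\pi(\gamma(y),\gamma_t(y))\le b$ for all $y,t$. It *lowers $I$ by $\Delta$ on $S$* if $I\circ\gamma_1\le I\circ\gamma-\Delta$ on $S$. Passing to $\gamma_{t\zeta(y)}(y)$ with a cut-off function $\zeta$, we can make it stationary outside any neighborhood of a closed set $S$ without changing it on $S$.

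Fix $\sigma=1/(5q)$ and $\beta=\sigma/(2n)$, and an integer $N$ with $N^\beta\ge2^{d+1}$.

DEFINITION. A point $v\in X$ is *$\Delta$-regular* if the following holds. Whenever $\gamma:K\to X$ is continuous, $S\subset K$ is closed, and $\delta(\gamma(y),v)\le4\Delta$ on $S$, there is a $\Delta^{1+\beta}$-deformation of $\gamma$ that lowers $I$ by $\Delta$ on $S$.

LEMMA 1. *Let $b=\Delta^{1+\beta}$ and suppose that $2^{d+2}b\le\Delta$.*

(i) *If $S$ is closed and all points of $\gamma(S)$ are $\Delta$-regular, then some $2^db$-deformation of $\gamma$ lowers $I$ by $\Delta/2$ on $S$. In the symmetric case it can be taken odd, provided $\gamma$ is odd and $S=-S$.*

(ii) *If $v$ is not $N\Delta$-regular, then some $v'$ with $\delta(v,v')\le10N\Delta$ is not $\Delta$-regular.*

PROOF. (i) Tile $\mathbb R^d$ by closed cubes $Q$ of side $\ell$ centered at the points of $\ell\mathbb Z^d$. Let $Q^*$ be the open concentric cube of side $2\ell$. The cubes fall into $2^d$ parity classes, and within one class the $Q^*$ are disjoint. Take $\ell$ so small that every $\gamma(K\cap Q)$ has $\delta$-diameter at most $\Delta$.

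We treat the classes in turn. Let $\gamma'$ be the map reached so far, and let $Q$ be a cube of the next class that meets $S$. By (1), $\gamma'$ maps
$$S_Q=\{y\in S\cap Q:\ I(\gamma'(y))\ge I(\gamma(y))-\Delta\}$$
to within $4\Delta$ of a point of $\gamma(S\cap Q)$. Hence a $b$-deformation of $\gamma'$, stationary outside $Q^*$, lowers $I$ by $\Delta$ on $S_Q$. We apply these simultaneously for all cubes of the class.

Altogether we obtain a $2^db$-deformation that lowers $I$ by $\Delta-2^db\ge\Delta/2$ on $S$. In the symmetric case $Q$ and $-Q$ are different cubes of one class; we work in one of them and reflect.

(ii) Suppose that there is no such $v'$, and let $\delta(\gamma(y),v)\le4N\Delta$ on $S$. Apply (i) $2N$ times, each time on that part of $S$ where $I$ has so far dropped by at most $2N\Delta$. By (1), the current image of this part lies within $10N\Delta$ of $v$, so (i) is applicable. The total bound on $\pi$ is $2^{d+1}Nb$, which is at most $(N\Delta)^{1+\beta}$ and at most $N\Delta/2$. At each point of $S$, either $I$ was lowered in all $2N$ rounds, or it had dropped by more than $2N\Delta$ at some stage. In both cases it ends at least $N\Delta$ lower. Thus $v$ is $N\Delta$-regular. Q.E.D.

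Let $\Delta_0$ be small, and choose $\gamma\in\mathcal F$ with $\max I\circ\gamma<c+\Delta_0/2$. The set $S=\{I\circ\gamma\ge c-\Delta_0\}$ misses $K_0$ in case (i) of the first definition and is symmetric in case (ii). If all points of $\gamma(S)$ were $\Delta_0$-regular, Lemma 1(i) would give a member of $\mathcal F$ on which $I<c$. So some $v_0\in\gamma(S)$ is not $\Delta_0$-regular.

Put $\Delta_j=N^{-j}\Delta_0$. Lemma 1(ii) gives points $v_j$ that are not $\Delta_j$-regular, with $\delta(v_j,v_{j+1})\le10\Delta_j$. They are bounded in $X$. Hence there are $u\in X$ and $c_*\in\mathbb R$ with
$$\|v_j-u\|_{q'}+|I(v_j)-c_*|\le C\Delta_j,\qquad |c_*-c|\le21\Delta_0<\varepsilon. \tag{2}$$
Through §5, $u$ denotes this function. The solution in Theorem 1 will be a small modification of it.

Let $U\subset X$ be an open ball containing $\{I\le c+2\}$. Put $C_0=\varepsilon+\sup_U\|J'\|_q$ and
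$$\pi_0(v,w)=f(w)-f(v)+C_0\|w-v\|_{q'}.$$
Then $\pi\le\pi_0$ on $\bar U\times\bar U$. A path $w_t$ with $I(w_0)\le c+1$ and $\pi_0(w_0,w_t)\le1$ therefore cannot leave $U$. Unlike $\pi$, the quantity $\pi_0(v,v+\varphi)$ is subadditive over functions $\varphi$ that live on disjoint sets.

Call a ball $B\subset\Omega$ of radius $r$ *improvable* for $v$ if some $\varphi\in W_0^{1,2}(B)$ satisfies
$$\max_{0\le t\le1}\pi_0(v,v+t\varphi)<r^{n-\sigma/4},\qquad \pi_0(v,v+\varphi)<-r^{n+2\sigma}.$$
The same $\varphi$ then serves for all points of $X$ near $v$.

LEMMA 2. *For every small $r>0$ there is $u_r\in X$ such that*

(a) $\|u_r-u\|_{q'}+|I(u_r)-c_*|\le Cr^{n-\sigma}$;

(b) $f'u_r=h_r-\operatorname{div}F_r$, *with $\|h_r\|_q\le C_0$ and $\|F_r\|_2^2\le Cr^{n-\sigma}$;*

(c) *every disjoint family of balls of radius $r$ that are improvable for $u_r$ has at most $Cr^{-3\sigma}$ members.*

PROOF. Choose $j$ so that $\Delta=\Delta_j$ satisfies $\Delta\le r^{n-\sigma}<N\Delta$. Since $(n-\sigma)(1+\beta)\le n-\sigma/2$, we have $2^dr^{n-\sigma/4}\le\Delta^{1+\beta}$ for small $r$. Let $\gamma$ and $S$ show that $v_j$ is not $\Delta$-regular.

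Let $\Pi$ be the nearest point projection of the Hilbert space $X^*$ onto $\{h:\|h\|_q\le C_0\}$. Let $V(v)\in X$ represent $f'v-\Pi f'v$. The map $V$ is $L$-Lipschitz, and
$$(f'v,V(v))=\|V(v)\|^2+C_0\|V(v)\|_{q'}.$$
Hence $\pi_0(v,v-tV(v))\le-\frac t2\|V(v)\|^2$ for $0\le t\le1/L$. Performing this step near $S$, we obtain a $0$-deformation from $\gamma$ to a map $\gamma'$ that equals $\gamma-V(\gamma)/L$ on $S$.

Let $S'$ be the part of $S$ where $I$ has dropped by at most $2\Delta$. There $\|V(\gamma)\|^2\le4L\Delta$, and so $\|V(\gamma')\|^2\le16L\Delta$. By (1) and (2), every point of $\gamma'(S')$ has properties (a) and (b).

Let $k=\lceil2\Delta r^{-n-2\sigma}\rceil$, so that $k\le Cr^{-3\sigma}$. Suppose that every point of $\gamma'(S')$ has $3^{n+d}k$ disjoint improvable balls. Take the grid of Lemma 1 so fine that, for each $Q$ meeting $S'$, one such family and its functions $\varphi$ serve for all of $\gamma'(K\cap Q^*)$.

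A ball of radius $r$ meets at most $3^n$ balls of a disjoint family, and each $Q^*$ meets fewer than $3^d$ others. We can therefore select, cube after cube, $k$ balls for each $Q$, so that cubes with overlapping $Q^*$ receive mutually disjoint balls.

Let $\Phi_Q(t)$, $0\le t\le1$, switch on the $k$ corresponding functions $\varphi$ linearly, one after another. Let $0\le\zeta_Q\le1$ be continuous, equal to $1$ on $Q$, and supported in $Q^*$. Along
$$\gamma'_t(y)=\gamma'(y)+\sum_Q\Phi_Q(t\zeta_Q(y))$$
at most $2^d$ of the functions $\varphi$ are partly switched on at once. By subadditivity this is a $\Delta^{1+\beta}$-deformation, and on $S'$ it lowers $I$ by $2\Delta-\Delta^{1+\beta}$.

The two deformations together lower $I$ by $\Delta$ on all of $S$, contrary to the choice of $\gamma$ and $S$. So some point of $\gamma'(S')$ also satisfies (c). Q.E.D.

**3.** Call a ball $B_r(x)\subset\Omega$ *bad* if it is improvable for $u_r$, or if $[|F_r|^2]_{x,r}>r^{2\sigma}$, or if $[|u-u_r|]_{x,r}>r^{1+\sigma}$. By Lemma 2 and Hölder's inequality, a disjoint family of bad balls has at most
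$$Cr^{-3\sigma}+Cr^{(n-\sigma)q'-n-(1+\sigma)q'}\le Cr^{\sigma-1}$$
members. Here we used $(n-1)q'-n=\frac{n-1}{q-1}-1\ge5\sigma-1$ and $q'\le2$. Thus
$$\text{the centers of bad balls lie in a union }\Sigma_r\text{ of at most }Cr^{\sigma-1}\text{ balls of radius }2r. \tag{3}$$

LEMMA 3. *There are $\theta\in(0,\frac14)$ and $C$, and for each $M$ there are $\eta_0,r_0>0$, with the following property. Let $r\le r_0$, $B_r(x)\subset\Omega$ and $x\notin\Sigma_r$. Let $a$ be affine, with $|Da|\le M$ and*
$$[|u-a|]_{x,r}\le\eta r,\qquad r^{\sigma/2}\le\eta\le\eta_0 .$$
*Then $[|Du_r-Da|^2]_{x,r/2}\le C\eta^2$. Moreover, some affine $a'$ satisfies*
$$[|u-a'|]_{x,\theta r}\le\tfrac12\eta\,\theta r,\qquad|Da'-Da|\le C\eta .$$

PROOF. Put $A=Da$ and $w(z)=(u_r-a)(x+rz)/r$ on $B_1$. Then $\|w\|_1\le C\eta$. Since $\sigma<1-n/q$,
$$\Big|\int W'(A+Dw)\cdot D\varphi\Big|\le Cr^\sigma\|D\varphi\|_2\qquad(\varphi\in W_0^{1,2}(B_1)). \tag{4}$$

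We use two standard facts. First, on $B_t$ with $\frac12\le t\le1$,
$$\|v\|_2^2\le\kappa\|Dv\|_2^2+C\kappa^{-n/2}\|v\|_1^2\qquad(0<\kappa\le1).$$
Second, if a bounded $\phi\ge0$ satisfies $\phi(s)\le\vartheta\phi(t)+b(t-s)^{-k}$ for $s_0\le s<t\le t_0$, with $\vartheta<1$, then $\phi(s_0)\le Cb(t_0-s_0)^{-k}$ [10, Lemma 6.1].

Let $\zeta$ be a cut-off function between $B_s$ and $B_t$, and let $v=w+Az$. Testing (4) with $\zeta^2v$ and using (W3) gives
$$\int_{B_s}|Dv|^2\le C(t-s)^{-2}\int_{B_t}|v|^2+C.$$
The two facts yield $\int_{B_{3/4}}|Dw|^2\le C(M)$.

Next, for a suitable $C_1$ and all $\varphi\in W_0^{1,2}(B_{3/4})$,
$$\int_{B_{3/4}}W_A(Dw)\le\int_{B_{3/4}}W_A(Dw+D\varphi)+r^{2\sigma}+C_1r^\sigma\|D\varphi\|_2. \tag{5}$$
Indeed, if $\varphi$ violates (5), the lower bound on $W$ gives $\|D\varphi\|_2\le C(M)$. After rescaling, $\pi_0$ is then at most $C(M)r^n<r^{n-\sigma/4}$ along the segment. The term $C_0\|\cdot\|_{q'}$ becomes $r^nC_0r^{1-n/q}\|\varphi\|_{q'}\le r^nC_1r^\sigma\|D\varphi\|_2$. Hence $B_r(x)$ would be improvable.

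For $\frac12\le s<t\le\frac34$ put $\varphi=\zeta w$ and $\psi=w-\varphi$. By (W2) and (W1),
$$\nu\int|D\varphi|^2\le\int W_A(D\varphi)\le\int_{B_t}W_A(Dw)+C\int_{B_t}(|Dw|+|D\psi|)|D\psi|.$$
Applying (5) to $-\varphi$, we obtain
$$\int_{B_s}|Dw|^2\le C\int_{B_t\setminus B_s}|Dw|^2+\frac{C}{(t-s)^2}\int_{B_t}|w|^2+Cr^{2\sigma}.$$
Add $C\int_{B_s}|Dw|^2$ to both sides and use the two facts again. This gives $\int_{B_{1/2}}|Dw|^2\le C\eta^2$, the first assertion.

Thus $w/\eta$ is bounded in $W^{1,2}(B_{1/2})$. By (4), for $\varphi\in C_c^1(B_{1/2})$,
$$\Big|\int W''(A)D(w/\eta)\cdot D\varphi\Big|\le C(M)(\eta_0+r_0^{\sigma/2})\|D\varphi\|_\infty .$$
By (W2), the tensors $W''(A)$ satisfy a uniform Legendre–Hadamard condition. For small $\eta_0$ and $r_0$, Rellich's theorem shows that $w/\eta$ is as close as we please in $L^2(B_{1/2})$ to a solution of a constant coefficient system with these ellipticity bounds, having the same $W^{1,2}$ bound.

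The first order Taylor polynomial of that solution at $0$ has bounded slope and approximates it within $C\theta^2$ on $B_\theta$. Also $[|u-u_r|]_{x,\theta r}\le\theta^{-n}r_0^{\sigma/2}\eta r$. We choose first $\theta$, then $\eta_0$ and $r_0$. Q.E.D.

For $T\subset\mathbb R^n$ let $\operatorname{ct}T$ be the infimum of $\sum r_i$ over all sequences of balls $B_{r_i}(x_i)$ that cover almost all of $T$.

LEMMA 4. *We have $I(u)=c_*$. There is $h$ with $\|h\|_q\le\varepsilon$ such that $H=h-J'u$ satisfies*
$$\int W'(Du)\cdot D\varphi=\int H\cdot\varphi, \tag{6}$$
$$\int W'(Du)\cdot(Du\,DY)-W(Du)\operatorname{div}Y=\int H\cdot(Du\,Y) \tag{7}$$
*for all $\varphi\in X$ and all Lipschitz vector fields $Y$ with compact support in $\Omega$. Moreover, for almost every $x_0$ and every $\tau>0$,*
$$\operatorname{ct}\{x\in B_R(x_0):|Du(x)-Du(x_0)|>\tau\}=o(R)\qquad(R\to0). \tag{8}$$

PROOF. Almost every $x$ is an $L^2$ Lebesgue point of $Du$ at which $[|u-a_x|]_{x,r}=o(r)$, where $a_x$ is affine with slope $Du(x)$. Apply Lemma 3 with $a=a_x$. Since $|\Sigma_r|\to0$, the functions $x\mapsto[\min(1,|Du_r-Du|)]_{x,r}$ tend to zero in measure. Integrating in $x$, we see that $Du_r\to Du$ in measure.

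By Lemma 2, $(f'u_r,u_r-u)\to0$. By (W1) and (W3),
$$W'(Du_r)\cdot(Du_r-Du)\ge\tfrac\nu4|Du_r-Du|^2-C(1+|Du|^2).$$
Fatou's lemma now gives $u_r\to u$ in $X$. Hence $I(u)=c_*$ and $\delta(v_j,u)\to0$.

For uniformly quasiconvex integrals, weak convergence together with convergence of the integrals implies local strong convergence [9]. After extension by zero, this shows that every neighborhood of $u$ in $X$ contains a $\delta$-neighborhood.

For smooth compactly supported $\varphi$ and $Y$, put $\Theta_tv=v\circ(\mathrm{id}+tY)+t\varphi$ and $z=\varphi+Du\,Y$. Let
$$l(\varphi,Y)=\int W'(Du)\cdot(D\varphi+Du\,DY)-W(Du)\operatorname{div}Y+J'u\cdot z .$$
A change of variables shows that $\pi(v,\Theta_tv)/t\to l(\varphi,Y)+\varepsilon\|z\|_{q'}$ as $t\downarrow0$ and $v\to u$ in $X$. If this limit were negative, $\Theta_t$ would provide $0$-deformations that lower $I$ by a fixed amount near $u$. Then $v_j$ would be $\Delta_j$-regular for large $j$. Consequently $|l(\varphi,Y)|\le\varepsilon\|z\|_{q'}$. By the Hahn–Banach theorem $l(\varphi,Y)=\int h\cdot z$ with $\|h\|_q\le\varepsilon$. This gives (6) and (7).

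It suffices to prove (8) along $R=\theta^k$. Put $A=Du(x_0)$. For all $x\in B_R(x_0)$ we have $[|u-a_{x_0}|]_{x,R}\le\eta R$, with $R^{\sigma/2}\le\eta=o(1)$. Suppose that $x$ is not in $T_k=\bigcup_{i\ge k}\Sigma_{\theta^i}$. Then Lemma 3 can be iterated at $x$ with $M=|A|+1$, multiplying $\eta$ by $\max(\frac12,\theta^{\sigma/2})$ at each step. The slopes converge, for almost every $x$ to $Du(x)$. Hence $|Du-A|\le C\eta$ almost everywhere in $B_R(x_0)\setminus T_k$.

Let $\rho_k(x_0)$ be the sum of the radii of those balls of $T_k$ that meet $B_R(x_0)$. By (3), $\int\rho_k\,dx_0\le CR^{n+\sigma}$. Thus $\sum_k\theta^{-k}\rho_k$ is finite almost everywhere, and (8) follows. Q.E.D.

**4.** Fix a matrix $A$, on which the constants may now depend. Fix $\alpha\in(1-1/q,1)$, and put $p=2n/(n+1)$ and $\mathbb A=W''(A)$. Write
$$E(v;y,r)=\big[\,|Dv-[Dv]_{y,r}|^2\,\big]_{y,r}^{1/2}.$$

Let $\chi$ be a smooth cut-off function between the balls of radii $1$ and $2$ in $\mathbb R^{m\times n}$. For $0<\tau<1$ define
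$$P(A+\xi)=W'(A)+\mathbb A\xi+\chi(\xi/\tau)\big(W'(A+\xi)-W'(A)-\mathbb A\xi\big).$$
Then $P=W'$ within distance $\tau$ of $A$, $|P'-\mathbb A|\le C\tau$, and $|P''|\le C$.

We need two consequences of the estimates for constant coefficient elliptic systems [10]. Both hold if $\mu\in(0,\frac14)$ and then $\tau$ are chosen small, and we fix $\mu$ and $\tau$ accordingly.

The first follows by the perturbation argument of [16]. If $\mathbb B$ is measurable and $|\mathbb B-\mathbb A|\le\sup|P'-\mathbb A|$, then the system $\operatorname{div}(\mathbb B\,Dv)=\operatorname{div}F$ on a ball has the interior $L^q$ gradient estimate. With zero boundary values it has the global $L^2$ and $L^p$ gradient estimates.

The second follows by comparison with the solution of $\operatorname{div}(\mathbb A\,Dv_0)=0$ that has the same boundary values. If $\operatorname{div}(\mathbb A\,Dv+F_0+F)=0$ in $B_r(y)$ and $|F_0|\le\sup|P'-\mathbb A|\,|Dv-[Dv]_{y,r}|$, then
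$$E(v;y,\mu r)\le\tfrac12\mu^\alpha E(v;y,r)+C[|F|^2]_{y,r}^{1/2}. \tag{9}$$

Put $e=W'(Du)-P(Du)$. It vanishes where $|Du-A|\le\tau$, and $|e|\le C|Du-A|$. For a ball $B_r(y)\subset\Omega$ define
$$E=E(u;y,r),\qquad G=\Big(r^{-n}\int_{B_r(y)\cap\{|Du-A|>\tau\}}|Du-A|^2\Big)^{1/q},$$
$$Z=r^{1-n/q}\|H\|_{L^q(B_r(y))},\qquad \omega=|[Du]_{y,r}-A|+E+G+Z .$$

The *comparison function* of the ball is the solution $\tilde u$ of the strongly monotone problem
$$-\operatorname{div}P(D\tilde u)=H,\qquad w=u-\tilde u\in W_0^{1,2}(B_r(y)).$$
We have $\operatorname{div}(\mathbb B\,Dw)=-\operatorname{div}e$ with $\mathbb B$ as above. By difference quotients, $\partial_i\tilde u$ solves a system of the same kind with right side $\partial_iH$. The linear estimates and Morrey's inequality give
$$[|Dw|^2+|Dw|^p]_{y,r}\le CG^q, \tag{10}$$
$$r^{1-n/q}\|D^2\tilde u\|_{L^q(B_{r/2})}+\sup_{B_{r/2}}|D\tilde u-[Du]_{y,r}|\le C(E+G^{q/2}+Z). \tag{11}$$

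Given $\tau'>0$, call $B_r(y)$ *sparse* if $\operatorname{ct}\big(B_r(y)\cap\{|Du-A|>\tau'\}\big)<r/16$.

LEMMA 5. *For every $\eta>0$ there are $\tau',\omega_1,C>0$ such that every sparse ball with $\omega(y,r)\le\omega_1$ satisfies*
$$G(y,r/4)\le\eta\,G(y,r)+C\big(E(y,r)+Z(y,r)\big).$$

PROOF. By scaling, let the ball be $B_1$. Let $\tau'\le\tau/2$. For small $\omega_1$, (11) gives $|D\tilde u-A|\le\tau'$ on $B_{1/2}$, so $\tilde u$ solves (6) there. Put
$$S=W'(Du),\quad \tilde S=W'(D\tilde u),\quad \mathcal W=W_{D\tilde u}(Dw),\quad \mathcal N=S-\tilde S-W''(D\tilde u)Dw .$$
For Lipschitz $Y$ vanishing outside $B_{1/2}$, we claim that
$$\int(S-\tilde S)\cdot(Dw\,DY)-\mathcal W\operatorname{div}Y=\int\mathcal N\cdot\partial_YD\tilde u . \tag{12}$$
Indeed,
$$\int S\cdot(D\tilde u\,DY+\partial_YD\tilde u)=\int H\cdot(D\tilde u\,Y),$$
$$\int\tilde S\cdot(Dw\,DY)-\tilde S\cdot Dw\operatorname{div}Y-\partial_Y\tilde S\cdot Dw=\int H\cdot(Dw\,Y).$$
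The first identity is (6) with $\varphi=D\tilde u\,Y$. For smooth $w$, the second is the equation for $\tilde u$ tested with $Dw\,Y$ and integrated by parts; it extends by density. Subtract both from (7) and add $\int\operatorname{div}(W(D\tilde u)Y)=0$. This proves (12).

By sparseness there is a set $\mathcal R\subset(\frac14,\frac12)$ of measure at least $\frac18$ such that $|Dw|\le2\tau'$ almost everywhere on $T=\{x:|x|\in\mathcal R\}$. By (10) and Sobolev's inequality,
$$\Lambda:=\int_T(|Dw|^2+|w|^2)\le C(\tau')^{2-p}G^q+CG^{2q/p}. \tag{13}$$

Let $\zeta(x)=|\mathcal R\cap(|x|,\infty)|/|\mathcal R|$. Its gradient is bounded by $8$ and vanishes off $T$. Use (12) with $Y=\zeta x$, and subtract the identity $\int(S-\tilde S)\cdot D(\zeta w)=0$. Since $|\mathcal N|\le C\min(|Dw|,|Dw|^2)$, we have $|\mathcal N|^{q'}\le C|Dw|^2$. Therefore
$$n\int\zeta\,\mathcal W\le C\Lambda+C\|D^2\tilde u\|_{L^q(B_{1/2})}G^{q-1}. \tag{14}$$

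The integral on the left is the mean of $\int_{B_s}\mathcal W$ over $s\in\mathcal R$. For almost every such $s$, extend $w$ from $B_s$ by $(2-|x|/s)_+\,w(sx/|x|)$. Applying (W2) to the extension gives
$$\int_{B_s}W_A(Dw)\ge\nu\int_{B_s}|Dw|^2-C\int_{\partial B_s}(|Dw|^2+|w|^2).$$
Moreover $|\mathcal W-W_A(Dw)|\le C\tau'|Dw|^2\le\frac\nu2|Dw|^2$ for small $\tau'$. Finally, $|Dw|\ge\frac12|Du-A|$ at the points of $B_{1/2}$ where $|Du-A|>\tau$. With (11), (13) and (14) we obtain
$$G(0,\tfrac14)^q\le C\int_{B_{1/4}}|Dw|^2\le C\big((\tau')^{2-p}+G^{2q/p-q}+G^{q/2-1}\big)G^q+C(E+Z)G^{q-1}.$$
Here $C$ does not depend on $\tau'$. Choose $\tau'$, then $\omega_1$, and apply Young's inequality. Q.E.D.

LEMMA 6. *There are $\tau',\omega_0>0$ with the following property. If $\omega(y,R)\le\omega_0$ and all balls $B_r(y)$, $r\le R$, are sparse, then for $r\le R$*
$$\omega(y,r)\le C\omega(y,R),\qquad G(y,r)\le C(r/R)^{1-n/q}\omega(y,R).$$
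*If in addition $Z(y,r)=O(r)$, then $E(y,r)+G(y,r)=O(r^\alpha)$.*

PROOF. Write $H$ on $B_r(y)$ as the divergence of a field whose mean square is at most $CZ^2$. As long as $\omega$ is small, (9) and Lemma 5 give
$$E(\mu r)\le\tfrac12\mu^\alpha E(r)+C\big(G(r)^{q/2}+Z(r)\big),$$
$$G(\mu r)\le\tfrac12\mu^\alpha G(r)+C_2\big(E(r)+Z(r)\big).$$
Put $\Phi=E+\mu^\alpha G/(2C_2)$. Since $q>2$, for small $\omega$ we get
$$\Phi(\mu r)\le\mu^\alpha\Phi(r)+CZ(r).$$
Now $Z(r)\le(r/R)^{1-n/q}Z(R)$ and $\alpha>1-n/q$. By induction $\Phi(\mu^iR)\le C\mu^{i(1-n/q)}\omega(R)$. The mean of $Du$ changes by at most $CE$ at each step, so $\omega\le C\omega(R)$ throughout and the induction continues. The last assertion follows from the same recursion, because $\alpha<1$. Q.E.D.

**5.** We now replace $u$ inside a suitable sphere by a regular function with the same Cauchy data.

LEMMA 7. *For almost every $x_0\in\Omega$ there is a constant $C$ with the following property. For every small $R$ there are a ball $B=B_s(x_0)$, with $R/8<s<R/4$, and a function $\hat u\in X$, equal to $u$ outside $B$, such that*
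$$\hat u\in W^{2,q}(B),\qquad\|\hat u-u\|^2\le CR^{n+3},\qquad \|f'\hat u-H\|_q^q\le CR^{n+q/2},$$
*and $f'\hat u-H$ vanishes outside $B$.*

PROOF. Let $x_0$ be an $L^2$ Lebesgue point of $Du$ and a Lebesgue point of $|H|^q$ at which (8) holds. Take $A=Du(x_0)$ in §4, take $\tau'$ from Lemma 6, and assume $x_0=0$. All small balls centered at $0$ are sparse, so Lemma 6 gives $\omega(0,R)\le CR^\alpha$.

Let $\tilde u$ be the comparison function of $B_R$ and $w=u-\tilde u$. Since $\alpha q>3$, (10) and (11) give
$$[|Dw|^2]_{0,R}\le CR^3,\qquad \sup_{B_{R/2}}|D\tilde u-A|\le CR^\alpha,\qquad \|D^2\tilde u\|_{L^q(B_{R/2})}\le CR^{n/q+\alpha-1}.$$
With $\mathcal M$ the Hardy–Littlewood maximal operator, put
$$\Psi=R^{1/2}+R^\alpha\big(\mathcal M(|D^2\tilde u|^2\mathbf 1_{B_{R/2}})\big)^{1/2}.$$
Since $q>2$ and $\alpha>\frac34$, we have $\int_{B_R}\Psi^q\le CR^{n+q/2}$.

*Choice of the sphere.* By (8), almost all of $B_R\cap\{|Du-A|>\tau'\}$ is covered by balls $B_{r_i}(x_i)$ with $\sum r_i=o(R)$. Let $\phi$ be the sum of the characteristic functions of the intervals $(|x_i|-r_i,|x_i|+r_i)$. Outside a set of $s$ of measure $o(R)$, the mean of $\phi$ over every interval centered at $s$ is at most $1/50$.

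For such $s\in(R/8,R/4)$, every ball $B_r(y)$ with $|y|=s$ and $r\le R/2$ is sparse. Indeed, a covering ball that meets it has $r_i\le r$, for otherwise its interval would fill a third of $(s-3r,s+3r)$. Its interval thus lies in $(s-3r,s+3r)$. These radii therefore add up to at most $3r/50<r/16$.

Put $t(x)=s-|x|$. Since $(1-\alpha)q<1$, averaging over $s$ shows that we may also require
$$\int_{B_s}(t/R)^{(\alpha-1)q}\,\Psi^q\le CR^{n+q/2}. \tag{15}$$

*Decay toward the sphere.* For $|y|=s$ we have $\omega(y,R/2)\le CR^\alpha$. By Lemma 6 and $q\ge n+2$, for $r\le R/2$,
$$[|Du-A|^2]_{y,r}\le CR^{2\alpha},\qquad[|e|^2]_{y,r}\le C(r/R)^{q-n}R^{\alpha q}\le Cr^2R .$$
If $x\in B$ and $t(x)\le r\le R/4$, then $B_r(x)$ lies in such a ball of radius $2r$. Hence
$$[|Dw|^2]_{x,r}\le CR^{2\alpha},\qquad[|e|^2]_{x,r}\le Cr^2R. \tag{16}$$

Let $Q=[Dw]_{x,r}$. The field
$$\big(P(D\tilde u+Dw)-P(D\tilde u+Q)\big)+\big(P(D\tilde u+Q)-P(D\tilde u)\big)+e$$
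is divergence free. Its first term is $\mathbb A(Dw-Q)+F_0$, with $F_0$ as in (9). Its second term differs from a constant by at most $C|Q|\,|D\tilde u-[D\tilde u]_{x,r}|$. By (9), (16) and Poincaré's inequality,
$$E(w;x,\mu r)\le\tfrac12\mu^\alpha E(w;x,r)+Cr\Psi(x).$$
Also $E(w;x,R/4)\le CR^{3/2}$. Iterating down to the radius $t(x)$, we find that
$$\Xi(x):=\frac{E(w;x,t(x))}{t(x)}\le C(t(x)/R)^{\alpha-1}\Psi(x).$$
By (15), $\int_B\Xi^q\le CR^{n+q/2}$.

*Replacement.* Take a Whitney covering of $B$ by balls $B^i$ with centers $z_i$, radii $t(z_i)/10$ and bounded overlap. Take a subordinate partition of unity $\psi_i$ with $|D^k\psi_i|\le Ct^{-k}$ for $k\le2$. Let $a_i$ be the affine function with the same mean and mean gradient on $B^i$ as $w$, and put $\hat w=\sum\psi_ia_i$.

If $x\in B^i$, then $B^i\subset B_{t(x)}(x)$, and the two radii are comparable. Compare $w$ and each such $a_i$ with the corresponding affine function on $B_{t(x)}(x)$, using Poincaré's inequality. With (16) this gives
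$$|D^2\hat w|\le C\Xi,\qquad|D\hat w|\le CR^\alpha,\qquad \int_B\Big(\frac{|w-\hat w|^2}{t^4}+\frac{|Dw-D\hat w|^2}{t^2}\Big)\le C\int_B\Xi^2. \tag{17}$$

Let $\hat u=\tilde u+\hat w$ in $B$ and $\hat u=u$ elsewhere. By (17), $\hat u-u\in W_0^{1,2}(B)$, $\|\hat u-u\|^2\le CR^{n+3}$, and $\hat u\in W^{2,q}(B)$. In $B$ we have $H=-\operatorname{div}W'(D\tilde u)$, and so
$$|\operatorname{div}W'(D\hat u)+H|\le C|D^2\hat w|+CR^\alpha|D^2\tilde u|.$$
The $q$th power of the right side has integral at most $CR^{n+q/2}$.

Finally, $t^{-1}\big(W'(D\hat u)-W'(Du)\big)\in L^2(B)$ by (17). Cutting off at distance $\kappa$ from $\partial B$ and letting $\kappa\to0$, we see that $f'\hat u-f'u$ has no part concentrated on $\partial B$. Q.E.D.

PROOF OF THEOREM 1. Let $\varepsilon_1>0$. By Lemma 7, almost every point is the center of arbitrarily small balls $B$ admitting a replacement with
$$\|\hat u-u\|^2+\|f'\hat u-H\|_q^q\le\varepsilon_1|B|.$$
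By Vitali's theorem, countably many of these balls, with disjoint closures, cover almost all of $\Omega$. Let $\Omega_0$ be their union, and perform all the replacements.

The corrections are summable in $X$, and the changes of $f'$ are summable in $L^q$. The resulting function $u^*$ lies in $W^{2,q}_{\rm loc}(\Omega_0)$ and satisfies
$$\|u^*-u\|^2+\|f'u^*-H\|_q^q\le\varepsilon_1|\Omega|.$$
Moreover
$$f'u^*+J'u^*=h+(f'u^*-H)+(J'u^*-J'u).$$
For small $\varepsilon_1$, the right side has $L^q$ norm less than $2\varepsilon$ by (J), and $|I(u^*)-c|<2\varepsilon$ by (2) and Lemma 4. Since $\varepsilon$ was arbitrary, the theorem follows. Q.E.D.

**6.** We return to the eigenvalue problem. Let $g(u)=\int_\Omega|u|^s\,dx$, where
$$s>1,\qquad (s-1)(n-2)q\le2n. \tag{18}$$
Then $g'$ maps $X$ continuously into $L^q$ and is bounded on bounded sets. The classical choice $s=2$ is allowed for $n=2$ with any $q\ge4$, and for $n=3$ with $5\le q\le6$.

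For $\rho>0$ let $M_\rho(g)=\{u\in X:g(u)=\rho\}$. For even $W$, we use the Lusternik–Schnirelmann levels in the form given in [5]:
$$c_k=\inf\Big\{\max_{S^{k-1}}f\circ\gamma:\ \gamma:S^{k-1}\to M_\rho(g)\text{ odd and continuous}\Big\}.$$
The level $c_1$ is the constrained minimum considered in [13].

**THEOREM 2.** *Let $W$ be even and satisfy* (W1)–(W3)*. Let $n+2\le q<\infty$, assume* (18)*, and let $\rho>0$. For every $k\ge1$ and every $\varepsilon_k\in(0,\min(1,\rho/2))$ there are $u_k\in X$, $\lambda_k\in\mathbb R$ and $h_k\in L^q$ such that*
$$f'u_k=\lambda_kg'u_k+h_k,$$
$$\|h_k\|_q<\varepsilon_k,\qquad|g(u_k)-\rho|<\varepsilon_k,\qquad|f(u_k)-c_k|<\varepsilon_k,$$
*and $u_k$ is locally of class $C^{1,1-n/q}$ on an open subset of $\Omega$ of full measure. Moreover $c_k\to\infty$ and $\lambda_k\to\infty$.*

PROOF. For $\Lambda\ge1$ the function $J=\Lambda(g-\rho)^2$ satisfies (J). Let $c(\Lambda)\le c_k$ be the minimax value of $f+J$ over odd maps of $S^{k-1}$.

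The set $\{f+J\le c_k+1\}$ is bounded independently of $\Lambda$, and on it $|g-\rho|\le C\Lambda^{-1/2}$. For large $\Lambda$, the odd retraction $u\mapsto(\rho/g(u))^{1/s}u$ therefore changes $f$ on this set by $O(\Lambda^{-1/2})$. Hence $c(\Lambda)\to c_k$ as $\Lambda\to\infty$.

Apply Theorem 1 with $\varepsilon=\varepsilon_k/2$. We obtain a partially regular solution of $f'u=\lambda g'u+h$, with $\lambda=-2\Lambda(g(u)-\rho)$. Testing with $u$ gives
$$\lambda s\,g(u)=(f'u-h,u). \tag{19}$$
So $\lambda$ stays bounded as $\Lambda\to\infty$, and $J(u)=\lambda^2/(4\Lambda)\to0$. For large $\Lambda$ the solution has the required properties.

By the Borsuk–Ulam theorem, every odd image of $S^{k-1}$ contains a point orthogonal to the first $k-1$ vectors of an orthonormal basis of $X$. If a subsequence of the $c_k$ were bounded, $M_\rho(g)$ would contain a weakly null sequence. This is impossible, since $g$ is weakly sequentially continuous. Thus $c_k\to\infty$ and $\|u_k\|\to\infty$. By (19) and (W3), $\lambda_k\to\infty$. Q.E.D.
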